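\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tPhi}{\widetilde{\Phi}}

\title{A Weighted Average Bounds the Risk of\\ Over-training with Mixup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup trains a model on convex combinations of examples, and the labels it assigns to them can differ from the true ones. Liu, Wang, Guo and Mao (2023) quantified the resulting harm through a bound on the population risk of a random feature model along gradient flow. In this work, we give a shorter proof of their theorem that does not solve the flow. A scalar differential inequality shows that, in each eigendirection, the parameter error is at most a weighted average of the initial error and a noise level. The two terms of their bound are then two elementary estimates of this average. The proof keeps the original hypotheses and improves one constant. It applies equally to label noise that changes during training.
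\end{abstract}

\section{Introduction}

Mixup \citep{zhang2018} is a widely used regularizer that replaces the training examples by interpolations of pairs of them. \citet{liu2023} found that its benefit can wear off: when training continues for long enough, the test error turns upward. They attribute this to the gap between an interpolated label and the true label of the interpolated input. Their main theorem (Theorem~5.2 of their paper) bounds the population risk of a random feature model trained on such labels. The bound has a part that decays with time, a part that grows with time, and a constant.

In this work, we simplify the proof of that theorem. The original argument computes the trajectory of training, estimates the noisy solution to which it converges, and then studies the resulting bound as a function of time. We use only the following observation. In an eigendirection with eigenvalue $\mu$, the clean labels pull the parameter error towards zero at a rate proportional to $\mu$, while noise of size $\sigma$ changes the gradient by at most $\sigma\sqrt{\mu}$. With learning rate $\eta$, this forces
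\[
|\text{error at time }t|\;\le\; e^{-\eta\mu t}\,|\text{initial error}|+(1-e^{-\eta\mu t})\,\frac{\sigma}{\sqrt{\mu}}.
\]
The theorem follows by the triangle inequality. We state it in Section~\ref{sec:theory}, where we also compare the two arguments. The complete proof is in Appendix~\ref{app:main}.

\section{Related Work}

\paragraph{Mixup and Label Noise}
\citet{guo2019} noted that a mixed input may fall among real data whose label conflicts with the mixed label. \citet{liu2023} connected such label errors to over-training; see also the thesis of \citet{liu2022}. The theorem proved here is theirs, as is the plan of controlling the risk by the distance to the clean solution in each eigendirection. Theirs is the only earlier proof of it that we know. Other analyses address different questions, such as feature learning under Mixup \citep{zou2023} and the generalization error of random feature regression under general data augmentation \citep{morisset2026}.

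\paragraph{Gradient Flow, Early Stopping and Bounded Disturbances}
Least-squares gradient flow is usually analyzed through its explicit solution \citep{liao2018,ali2019,advani2020,boncoraglio2026}. With deterministic noise, it is the method of asymptotic regularization for inverse problems \citep{engl1996}. \citet{paik2025} avoid explicit solutions by using general inequalities for first-order methods, which give ridge-type bounds rather than the eigenvalue-wise bound needed here. Our tool is the classical integration of a linear differential inequality \citep{gronwall1919}. Bounding a state by a decaying transient plus a multiple of the disturbance is the viewpoint of input-to-state stability, which \citet{sontag2022} applies to perturbed gradient flows. We claim no novelty for these tools, only for the shorter route to the theorem.

\section{Preliminaries}

We work in the regression setting of \citet{liu2023}. Let $f:\mathcal{X}\to\R$ be the true labelling function. From two examples $(X,Y)$, $(X',Y')$ and a weight $\lambda\in[0,1]$, Mixup forms $\widetilde X=\lambda X+(1-\lambda)X'$ and $\widetilde Y=\lambda Y+(1-\lambda)Y'$. Fix a dataset $\widetilde S=\{(\widetilde X_i,\widetilde Y_i)\}_{i=1}^m$ of such pairs. Its label vector splits as
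\[
\widetilde{\mathbf Y}=\widetilde{\mathbf Y}^*+\mathbf Z,\qquad \widetilde Y_i^*=f(\widetilde X_i),
\]
and we call $\mathbf Z=(Z_1,\dots,Z_m)$ the label noise.

The model is $\theta^T\phi(x)$, with a fixed feature map $\phi:\mathcal{X}\to\R^d$. Let $\tPhi\in\R^{d\times m}$ have columns $\phi(\widetilde X_i)$, and put $A=\frac1m\tPhi\tPhi^T$. As in the original setting, $A$ is invertible. Gradient flow with learning rate $\eta>0$ on the loss $\frac1{2m}\|\tPhi^T\theta-\widetilde{\mathbf Y}\|^2$, and the least-squares fit $\theta^*$ to the clean labels, are defined by
\begin{equation}\label{eq:defs}
\dot\theta_t=-\eta\Big(A\theta_t-\frac1m\tPhi\widetilde{\mathbf Y}\Big),
\qquad
A\theta^*=\frac1m\tPhi\widetilde{\mathbf Y}^*.
\end{equation}
For a test pair $(X,Y)$ independent of the random initialization $\theta_0$, the corresponding population risks are
\[
R_t=\E\big(\theta_t^T\phi(X)-Y\big)^2,
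\qquad
R^*=\E\big(\theta^{*T}\phi(X)-Y\big)^2<\infty .
\]

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\mu_1,\dots,\mu_d>0$. Coordinates refer to this basis, as they do in the proof of \citet{liu2023}. Thus $\theta_k^*=v_k^T\theta^*$. When $\theta_0\sim\mathcal N(0,\xi^2I_d)$, the coordinate variances that they denote by $\xi_k^2$ all equal $\xi^2$.

\section{Theoretical Explanation}\label{sec:theory}

\subsection{The Risk Bound for Random Feature Models}

\begin{thm}[{\citealp[Theorem~5.2]{liu2023}}]\label{thm:main}
Suppose that $\theta_0\sim\mathcal N(0,\xi^2I_d)$, that $\|\phi(X)\|^2\le C_1/2$, and that $|Z_i|\le\sqrt{C_2}$ for every $i$, where $C_1,C_2>0$. Then for all $t\ge0$,
\begin{equation}\label{eq:main}
R_t-R^*\le C_1\sum_{k=1}^d\left[\big(\xi^2+\theta_k^{*2}\big)e^{-2\eta\mu_kt}+\frac{C_2}{\mu_k}\big(1-e^{-\eta\mu_kt}\big)^2\right]+2\sqrt{C_1R^*\zeta},
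\end{equation}
where $\zeta=\sum_{k=1}^d\max\{\xi^2+\theta_k^{*2},\,C_2/\mu_k\}$.
\end{thm}

\begin{rem}
Our proof gives \eqref{eq:main} with the smaller last term $\sqrt{2C_1R^*\zeta}$.
\end{rem}

\subsection{One Average Accounts for Both Terms}

Write
\begin{equation}\label{eq:notation}
a_k=\xi^2+\theta_k^{*2},\qquad b_k=\frac{C_2}{\mu_k},\qquad q_k=e^{-\eta\mu_kt},\qquad
r_k=q_k\sqrt{a_k}+(1-q_k)\sqrt{b_k}.
\end{equation}
The proof shows that $r_k$ bounds the root mean square error in direction $v_k$. Reading $r_k$ as a sum of two numbers gives the bracket in \eqref{eq:main}. Reading it as an average of two numbers gives the maximum in $\zeta$.

\begin{rem}[Comparison with the original proof]
The argument of \citet[Appendices~D.3 and~D.4]{liu2023} has three steps that we do not take.
\begin{enumerate}
\item It first solves the flow with a matrix exponential and separates the solution into clean and noisy parts (their Lemma~5.1).
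\item It bounds the eigen-coordinates of the noisy part $(\tPhi\tPhi^T)^{-1}\tPhi\mathbf Z$ of the limit. This estimate on the pseudoinverse is correct, but its derivation is left to the reader.
\item To obtain $\zeta$, it uses that each summand first decreases and then increases in $t$, so that its supremum is found at $t=0$ or as $t\to\infty$.
\end{enumerate}
The scalar inequality \eqref{eq:drift} replaces the first two steps, so neither the limit of the flow nor the pseudoinverse appears. The third step is unnecessary, because an average of two numbers is at most the larger one. Both proofs diagonalize $A$, whose eigenvalues occur in the statement. Both pass from parameters to risk in essentially the same way: our triangle inequality does the work of their three-term expansion.
\end{rem}

\section{Verification on a Toy Setup}

A two-point example shows that the average can be exact. Let $X$ be uniform on $\{-1,1\}$, fix a nonzero $c\in[-1,1)$, and set
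\[
f(x)=\phi(x)=c+(1-c)\min\{x^2,1\},\qquad Y=f(X)=1 .
\]
Mix the two points in both orders with $\lambda=1/2$. Then $\widetilde S$ consists of two copies of the pair $(0,1)$, whereas $f(0)=c$. Hence $d=1$, $\mu_1=c^2$, $\theta^*=1$ and $R^*=0$, and we may take $C_1=2$ and $C_2=(1-c)^2$. With $\xi=0$ and $q=e^{-\eta c^2t}$, the flow is $\theta_t=(1-q)/c$, and $R_t=(\theta_t-1)^2$.

For $c=1/2$ we get $R_t=(1-2q)^2$. The risk falls from $1$ to $0$ and then climbs back towards $1$, which is the U-shaped curve of over-training.

For $c=-1$ we get $R_t=(2-q)^2=r_1^2$ at all times. The right side of \eqref{eq:main} is $2q^2+8(1-q)^2$, and both sides equal $16/9$ at $q=2/3$. So the factor $C_1$ in front of the sum cannot be lowered. In this case the bound is U-shaped while the risk only increases, so the theorem alone does not determine the shape of the risk curve.

\section{Further Investigation}

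\textbf{The Proof Needs Fewer Hypotheses}\quad
Gaussianity is used only through $\E\theta_0=0$ and $\E\theta_0\theta_0^T=\xi^2I_d$. Since $X$ is independent of $\theta_t$, the feature bound can be weakened to $\E\|\phi(X)\|^2\le C_1/2$. The noise enters only through $\|\mathbf Z\|^2\le mC_2$, applied at one instant at a time. Therefore, with the inputs $\widetilde X_i$ held fixed, the same proof covers any continuously varying noise $\mathbf Z(t)$ that obeys this bound, even one chosen in response to the trajectory. The flow then need not have a limit.

\medskip\noindent
\textbf{Label Noise in Classification}\quad
The other theorem of \citet{liu2023}, their Theorem~5.1, motivates the noise model and is not used in the risk bound. We include it for completeness. Let $g(x)$ be the vector of true class probabilities at $x$. Fix $X$, $X'$ and $\lambda$, and put $p=\lambda g(X)+(1-\lambda)g(X')$ and $p^*=g(\widetilde X)$. The result is an instance of the coupling inequality \citep[Proposition~4.7]{levin2017}, whose standard proof is recalled in Appendix~\ref{app:noise}.

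\begin{prop}\label{prop:noise}
If the labels $\widetilde Y$ and $\widetilde Y^*$ have laws $p$ and $p^*$, then under any joint law,
\[
P(\widetilde Y\ne\widetilde Y^*)\ge\mathrm{TV}(p,p^*)\ge\max_j|p_j-p_j^*|.
\]
\end{prop}

\begin{rem}
The printed version has an extra factor $1/2$ in the last term, where it also interchanges $\lambda$ and $1-\lambda$. It defines the labels as the most likely classes under $p$ and $p^*$, but its proof treats them as having these laws. The latter reading is needed. If $g(X)=g(\widetilde X)=(1,0)$, $g(X')=(0,1)$ and $\lambda=3/4$, then the most likely classes agree although $\mathrm{TV}(p,p^*)=1/4$.
\end{rem}

\section{Concluding Remarks}

We proved the risk bound of \citet{liu2023} from a bound on how much label noise can change the gradient in each eigendirection. The argument does not need to know where training converges, so it tolerates labels that change over time. It does rely on a fixed eigenbasis. Mixup with freshly drawn inputs at each step, and models whose features are learned, remain outside its scope.

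\appendix

\section{Omitted Definitions and Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Use the notation \eqref{eq:notation}, and let $u_k(t)=v_k^T(\theta_t-\theta^*)$. We have $\|\tPhi^Tv_k\|^2=m\mu_k$ and $\|\mathbf Z\|^2\le mC_2$, so the definitions \eqref{eq:defs} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:drift}
|\dot u_k+\eta\mu_ku_k|=\frac{\eta}{m}\,\big|v_k^T\tPhi\mathbf Z\big|\le\eta\mu_k\sqrt{b_k}.
\end{equation}
Multiplying by $e^{\eta\mu_kt}$ and integrating yields $|e^{\eta\mu_kt}u_k(t)-u_k(0)|\le(e^{\eta\mu_kt}-1)\sqrt{b_k}$, and hence
\[
|u_k(t)|\le q_k|u_k(0)|+(1-q_k)\sqrt{b_k}.
\]
Since $\E u_k(0)^2=a_k$, taking $L^2$ norms gives $\E u_k(t)^2\le r_k^2$. By the triangle inequality in $L^2$ and the bound on $\phi$,
\[
\sqrt{R_t}\le\sqrt{R^*}+\Big(\E\big[(\theta_t-\theta^*)^T\phi(X)\big]^2\Big)^{1/2}
\le\sqrt{R^*}+\Big(\frac{C_1}{2}\sum_kr_k^2\Big)^{1/2}.
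\]
Squaring, we obtain
\[
R_t-R^*\le\frac{C_1}{2}\sum_kr_k^2+\Big(2C_1R^*\sum_kr_k^2\Big)^{1/2}.
\]
In the first sum use $r_k^2\le2a_kq_k^2+2b_k(1-q_k)^2$. In the second use $r_k^2\le\max\{a_k,b_k\}$, which holds because $r_k$ is a weighted average of $\sqrt{a_k}$ and $\sqrt{b_k}$. This gives \eqref{eq:main}, with the smaller last term $\sqrt{2C_1R^*\zeta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

\begin{defn}[Total Variation]
For laws $p,p^*$ on a finite set of classes, $\mathrm{TV}(p,p^*)=\max_E|p(E)-p^*(E)|$, where $E$ ranges over all sets of classes.
\end{defn}

\begin{proof}
For every set $E$ of classes,
\[
|p(E)-p^*(E)|\le\E\,\big|\mathbf 1\{\widetilde Y\in E\}-\mathbf 1\{\widetilde Y^*\in E\}\big|\le P(\widetilde Y\ne\widetilde Y^*).
\]
Maximizing over $E$ gives the first inequality. Taking $E=\{j\}$ in the definition gives the second.
\end{proof}

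\end{document}
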